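# Quasilinear operators for split feasibility problems beyond boxes: a sharp rigidity theorem without rank assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subgradient algorithm of Yen, Huyen and Muu handles a nonlinear constraint $F(x)\in Q$ when $Q$ is a box and the components of $F$ are quasilinear. We ask which operators can play this role for other closed convex sets $Q\subset\mathbb R^m$ with nonempty interior. These are the continuous maps on an open convex set that pull back every positive and negative homothet of $Q$ to a convex set. If $Q$ has $3m-2$ normals in general position, we prove that such a map either factors through one quasilinear function or is a polynomial of degree at most $m-1$ in a linear-fractional map. Both numbers are sharp, and no differentiability, injectivity or rank condition is assumed. The main tool is a global converse of Abel's theorem for continuous quasilinear functions. For the semidefinite cone, every operator that does not factor through one quasilinear function is linear-fractional.

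**Keywords** Nonlinear split feasibility · Quasilinear function · Linear-fractional map · Abel's theorem · Semidefinite cone

## 1 Introduction

The split feasibility problem of Censor and Elfving [3] asks for a point of one convex set whose linear image lies in another. Yen, Huyen and Muu [16] studied the nonlinear version

$$\text{Find } x\in C \text{ such that } F(x)\in Q, \qquad (P)$$

where $C$ is the solution set of an equilibrium problem. They assume that $Q$ is a box and that each component of $F$ is differentiable and quasilinear, that is, both quasiconvex and quasiconcave. Their examples are logarithms and ratios of affine functions.

Quasilinearity of the components says that all homothetic copies of a bounded box have convex preimages. This condition makes sense for any convex target, such as a general polyhedron or the semidefinite cone. Which nonlinear operators remain available when the box is replaced by such a set?

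The closest results are versions of the fundamental theorem of projective geometry. Páles [9] proved that a map with noncollinear range which preserves strict betweenness is linear-fractional. That hypothesis involves all directions. In the plane, Graf and Sauer [4] described the exceptional maps for three directions, and Prenowitz [13] showed that four families of lines force a homeomorphism to be projective. For smooth local diffeomorphisms of $\mathbb R^m$, Pirio's uniqueness theorem [12] shows that $m+2$ families of hyperplanes in general position suffice. Injective maps preserving finitely many families of lines are treated in [1].

These results on finitely many families need injectivity or full rank. Problem (P) guarantees neither, and often has more outputs than variables. New operators then appear. For instance,

$$F(x)=(x_1^3,\ x_1^2x_2,\ x_1x_2^2,\ x_2^3)$$

has the quasilinear scalarizations $(x_1+\tau x_2)^3$, in infinitely many directions in general position.

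We show that polynomial maps account for this phenomenon. Suppose that $F$ is continuous on an open convex set and that $\langle u,F\rangle$ is quasilinear for $3m-2$ vectors $u\in\mathbb R^m$ in general position. Then $F$ factors through one quasilinear function, or it is a polynomial of degree at most $m-1$ in a linear-fractional map (Theorem 2). Without general position we obtain a sharp count. If continuous quasilinear functions span an $m$-dimensional space and share no level hyperplanes, then all but $m(m+1)/2$ of them are polynomials in a ratio of affine functions (Theorem 3).

Both results rest on a description of the linear relations among continuous quasilinear functions (Theorem 1). For holomorphic, pairwise transversal families of hyperplanes, this is the classical converse of Abel's theorem [5,8,10]. Continuous systems of $n+1$ families in general position in $\mathbb R^n$ are considered in [17]. Here the number of functions is arbitrary, and they may be singular, have plateaus, or share some of their level hyperplanes. Our proof adapts the classical method of traces and moments, see [7,15], and uses the Kronecker–Prony rank argument. When the domain is all of $\mathbb R^n$, continuous quasilinear functions are ridge functions, for which the role of polynomials in linear relations is well known [11].

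Section 2 attaches a measure to each quasilinear function. Section 3 proves the three theorems. Section 4 shows sharpness and treats market shares, matrices and tensors.

## 2 Preliminaries

Throughout, $m,n\ge2$ and $X\subset\mathbb R^n$ is open and convex. After a translation, $0\in X$. A function on $X$ is quasilinear exactly when it is monotone on each segment. A map is *linear-fractional* if it is an affine map divided by a positive affine function. Vectors of $\mathbb R^m$ are in *general position* if any $m$ of them are independent.

Let $Q\subset\mathbb R^m$ be closed and convex with nonempty interior. By a *normal* of $Q$ we mean a nonzero normal vector at a boundary point with a unique supporting hyperplane. For a polyhedron these are the facet normals.

**Definition 1** A map $F:X\to\mathbb R^m$ is *$Q$-quasilinear* if $F^{-1}(b+\rho Q)$ is convex for all $b\in\mathbb R^m$ and $\rho\ne0$.

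If $Q$ is the unit ball of a norm, this says that $\|F(x)-b\|$ is quasiconvex for every $b$. The next lemma is analogous to the scalarization of cone-quasiconvex maps in [2].

**Lemma 1** *A map $F$ is $Q$-quasilinear if and only if $\langle u,F\rangle$ is quasilinear for every normal $u$ of $Q$.*

*Proof* Sufficiency holds because $Q$ is the intersection of its tangent half-spaces [14, Theorem 18.8].

Conversely, let $u$ be the outer normal at a point $y$ with a unique supporting hyperplane. The sets $\rho(Q-y)$ increase with $\rho>0$. They lie in $\{\langle u,\cdot\rangle\le0\}$ and cover its interior. Suppose that $\langle u,F\rangle<\langle u,b\rangle$ at both ends of a segment. Then $F$ maps both ends, and hence the segment, into some $b+\rho(Q-y)$. Thus $\langle u,F\rangle\le\langle u,b\rangle$ on the segment, which gives quasiconvexity. Negative $\rho$ gives quasiconcavity. □

Let $\mathbb P$ be the projective space of nonzero complex affine functions on $\mathbb R^n$. A point of $\mathbb P$ *passes through* $x$ if it vanishes at $x$. The real hyperplanes meeting $X$ form a subset $\mathcal H\subset\mathbb P$. Their sides and intersections are always taken inside $X$.

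We use signed Radon measures on the oriented hyperplanes of $\mathcal H$ that change sign under reversal of orientation. Their supports are regarded as closed subsets of $\mathcal H$. Write $[x|y]$ for the set of oriented hyperplanes having $x$ strictly on the negative side and $y$ strictly on the positive side.

Let $\varphi$ be continuous and quasilinear, and let $t$ be interior to $\varphi(X)$. The set $\{\varphi<t\}$ is open and convex with convex complement, so it is an open side of a hyperplane $H_t$. Call $t$ *thin* if $\{\varphi=t\}$ has empty interior. This excludes only countably many interior values.

For thin $t$, the open convex set $\{\varphi>t\}$ is dense in the other side of $H_t$, and therefore equals it. We declare that side positive. The map $t\mapsto H_t$ is injective on thin values. It is also continuous there, since any limit of $H_s$ as $s\to t$ separates the two sides of $H_t$.

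Define $\mu_\varphi$ as the image of Lebesgue measure under this map, minus the same image with orientations reversed. It has no atoms. It is locally finite because $\varphi$ is bounded on compact sets. Moreover,

$$\mu_\varphi[x|y]=\varphi(y)-\varphi(x),\qquad \mu_{c\varphi}=c\mu_\varphi\quad(c\in\mathbb R). \tag{1}$$

The hyperplanes in its support are the *leaves* of $\varphi$. They are the $H_t$ with $t$ thin, together with their limits in $\mathcal H$.

**Lemma 2** *Let $\varphi$ be continuous and quasilinear.*

(i) *It is constant on each leaf.*

(ii) *If it is constant on $H\in\mathcal H$, then no leaf other than $H$ meets $H$. In particular, at most one leaf passes through each point.*

(iii) *Among three distinct leaves, one separates the other two.*

*Proof* Part (i) follows by taking limits. If a different leaf met $H$, then some nearby $H_t$ would have points of $H$ on both sides. This proves (ii). Part (iii) is clear for thin values. It passes to limits because distinct leaves are disjoint. □

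We also need a form of partial fractions. Consider finite sums

$$f(x)=c+\sum_\ell\Big(c_\ell\log\ell(x)+P_\ell\big(x/\ell(x)\big)\Big),\qquad \sum_\ell c_\ell=0. \tag{2}$$

Here the $\ell$ are distinct complex affine functions without zeros on $X$, with $\ell(0)=1$ and $\log\ell(0)=0$. The $P_\ell$ are complex polynomials with $P_\ell(0)=0$.

**Lemma 3** *The function $f$ determines all pairs $(c_\ell,P_\ell)$ in (2).*

*Proof* Suppose $f=0$. Choose $v\in\mathbb R^n$ such that the numbers $\beta_\ell=\ell(v)-1$ are distinct. At $x=v/s$, with $s$ large, (2) becomes

$$c+\sum_\ell\Big(c_\ell\log(s+\beta_\ell)+P_\ell\big(v/(s+\beta_\ell)\big)\Big)=0.$$

Differentiate in $s$. By uniqueness of partial fractions, $c_\ell=0$ and every homogeneous part of $P_\ell$ vanishes at $v$. Such vectors $v$ are dense, so $P_\ell=0$. □

We call $(c_\ell,P_\ell)$ the *principal part* of $f$ at $\ell$, and we call $\ell$ a *pole* if this pair is nonzero. Principal parts depend linearly on $f$. If $f$ is real, its set of poles is invariant under conjugation.

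## 3 The operators and their structure

We first describe the curves that govern linear relations. For a reduced algebraic curve $\Gamma\subset\mathbb P$, possibly reducible, let $\nu:R\to\Gamma$ be its normalization.

**Definition 2** Let $\Gamma$ have degree $k$, and let $\omega$ be a meromorphic 1-form on $R$ that vanishes identically on no component. The pair $(\Gamma,\omega)$ is *admissible* if there are disjoint open analytic arcs $A_1,\dots,A_k\subset R$ with the following properties.

(a) For each $j$, the points $\nu(z)$, $z\in A_j$, are hyperplanes of $\mathcal H$ that partition $X$. The point $z_j(x)\in A_j$ whose hyperplane contains $x$ depends analytically on $x$.

(b) For $z$ outside the arcs, $\nu(z)$ passes through no point of $X$.

(c) On the arcs, $\omega$ is real and has no poles.

Orient $A_j$, and orient its hyperplanes in the direction in which they sweep $X$. Take the image of the measure $\omega|_{A_j}$ and subtract its reversal. The resulting measure assigns to $[x|y]$ the increment of the Abelian integral

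$$\psi_j(x)=\int_{z_j(0)}^{z_j(x)}\omega .$$

Let $\mu_\omega$ be the sum of these $k$ measures. Its support is $\Gamma\cap\mathcal H$, since $\omega$ has finitely many zeros and $\nu$ is injective outside a finite set. By Bézout's theorem, each component of $\Gamma$ carries as many arcs as its degree. Each component therefore gives an admissible pair of its own.

**Theorem 1** *Let $\varphi_1,\dots,\varphi_d$ be continuous quasilinear functions on $X$ with constant sum, and put $\mu=\sum_i\mu_{\varphi_i}$. Then either $\mu=0$, or $\mu=\mu_\omega$ for an admissible pair of degree $k$ with $2\le k\le d$.*

*Proof* By (1), $\mu[x|y]=0$ for all $x,y\in X$. By Lemma 2, at most $d$ hyperplanes of $S=\operatorname{supp}\mu$ pass through any point. Steps 1–3 take place near a fixed $x_0\in X$.

*Step 1: The moments are polynomials.* Choose coordinates $x=(s,x_n)$ centered at $x_0$, with the last axis transversal to the members of $S$ through $x_0$. Since $S$ is closed, there is a small neighborhood $D=B\times I$ of $x_0$ such that every member of $S$ meeting $D$ has the form

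$$x_n=q+\langle p,s\rangle,$$

with $p$ in a fixed bounded set. Orient these hyperplanes upward. On them $\mu$ is a finite measure with bounded support in the affine chart $(p,q)$ of $\mathbb P$.

For $s\in B$ and $a<b$ in $I$, we have $\mu\{a<q+\langle p,s\rangle<b\}=0$. Hence

$$\int\chi(q+\langle p,s\rangle)\,d\mu=0\qquad(\chi\in C_c^\infty(I)).$$

Differentiation at $s=0$ gives $\int\chi^{(|\alpha|)}(q)\,p^\alpha\,d\mu=0$ for every multi-index $\alpha$. Thus, on $I$, the projection of $p^\alpha\mu$ to the $q$-axis is $M_\alpha(q)\,dq$ for a polynomial $M_\alpha$. In particular, $M_0=0$.

Disintegrate $\mu$ over $I$ with respect to $dq+\rho$, where $\rho$ is the singular part of the projection of $|\mu|$. Almost every fiber measure $\mu_q$ is carried by at most $d$ points. For $\rho$-almost every $q$ all its moments vanish, so $\mu_q=0$. Consequently, over $I$,

$$\mu=\int_I\mu_q\,dq,\qquad \int p^\alpha\,d\mu_q=M_\alpha(q)\quad\text{for almost every }q. \tag{3}$$

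*Step 2: The support is algebraic.* Define a $\mathbb C(q)$-linear functional $T$ on $\mathbb C(q)[p]$ by $T(p^\alpha)=M_\alpha$.

By polynomial interpolation, the rank of the bilinear form $\int fg\,d\mu_q$ is the number of atoms of $\mu_q$. Its kernel consists of the polynomials vanishing at these atoms. By (3), the matrix $(M_{\alpha+\beta})$ therefore has some rank $k\le d$ over $\mathbb C(q)$, and $\mu_q$ has exactly $k$ atoms for almost every $q$.

Let

$$\mathcal J=\{f\in\mathbb C[p,q]:T(fp^\beta)=0\text{ for all }\beta\}.$$

Each $T(fp^\beta)$ is a polynomial in $q$. Hence, for every nonempty open subinterval of $I$, the set $\mathcal J$ is the vanishing ideal of the part of $S$ over that subinterval. In particular it is a radical ideal invariant under conjugation.

The $\mathbb C[q]$-module $\mathbb C[p,q]/\mathcal J$ is torsion-free of rank $k$. Thus $\mathcal J$ defines a curve, empty if $k=0$, on which $q$ has total degree $k$ and is nonconstant on each component. Let $\Gamma$ be its projective closure. For almost every $q\in I$, the $k$ points of the fiber are exactly the atoms of $\mu_q$.

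The functional $T$ descends to the algebra of rational functions on $\Gamma$. The trace form of this algebra over $\mathbb C(q)$ is nondegenerate, so $T(f)=\operatorname{Tr}(wf)$ for a rational function $w$. For almost every $q$, the masses of the atoms are therefore the values of $w$. Put $\omega=w\,dq$. This form vanishes identically on no component. Also $k\ne1$, because $\operatorname{Tr}w=M_0=0$.

*Step 3: There is no ramification.* The curve $\Gamma$ is the Zariski closure of the members of $S$ meeting any sufficiently small neighborhood of $x_0$. It is thus independent of the coordinates. Only finitely many of its points pass through $x_0$, since $q$ vanishes identically on no component. Choose the last axis again, so that all these points lie in the chart.

Conjugation lifts to $R$, and its fixed set $R_{\mathbb R}$ is a closed one-dimensional analytic submanifold. It contains the fiber of $q:R\to\mathbb P^1(\mathbb C)$ over almost every point of $I$. Since $q$ is an open map, $q^{-1}(I)\subset R_{\mathbb R}$. By the same density argument, $p$ is bounded on $q^{-1}(I)$.

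At a ramification point over $I$, at least four half-arcs of $q^{-1}(I)$ would meet. This cannot happen inside $R_{\mathbb R}$. Hence $q^{-1}(I)$ consists of $k$ disjoint analytic arcs, with images $(p_j(q),q)$. On each of them $w$ is real and integrable, so it has no pole. By (3), $\omega$ induces $\mu$ over $I$.

The condition of passing through $x_0$ is a hyperplane of $\mathbb P$, and it cuts $R$ in the $k$ simple points over $q=0$. Hence $\deg\Gamma=k$. For $x$ near $x_0$, the implicit function theorem solves

$$q+\langle p_j(q),s\rangle=x_n$$

and gives analytic submersions $z_1,\dots,z_k$ into $R_{\mathbb R}$. By Bézout's theorem, no other point of $R$ passes through $x$.

*Step 4: The description is global.* For $x$ near $x_0$, the members of $S$ meeting a small neighborhood of $x$ lie on the same $k$ arcs and include a piece of each. So $(\Gamma,\omega)$ is locally constant as a function of $x_0$, and hence constant on $X$. If $k=0$, then $\mu=0$.

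Otherwise, the pairs $(x,z)$ such that $\nu(z)$ passes through $x$ form a $k$-sheeted covering of $X$. Since $X$ is convex, the maps $z_j$ are defined globally. Over the convex set $\nu(z)\cap X$, the constant $z$ is a section of this covering. The fibers of each $z_j$ are therefore whole hyperplane sections. It follows that the sets $A_j=z_j(X)$ are disjoint arcs satisfying Definition 2. Step 3 gives $\mu=\mu_\omega$. □

**Corollary 1** *In Theorem 1, suppose that the $\varphi_i$ are nonconstant and that no two have a common leaf. Then $k=d$. After renumbering, the leaves of $\varphi_j$ form $\nu(A_j)$ and $\varphi_j=\varphi_j(0)+\psi_j$. In particular, every $\varphi_j$ is real analytic on $X$.*

*Proof* The supports of the $\mu_{\varphi_i}$ are nonempty, closed and disjoint, and their union is $\Gamma\cap\mathcal H$. Each connected set $\nu(A_j)$ lies in one of them. It fills that support by Lemma 2(ii), since its hyperplanes cover $X$. Different arcs have different images. The measures therefore agree arc by arc, and (1) completes the proof. □

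Call a continuous quasilinear function $\varphi$ *elementary* if $\mu_\varphi=\mu_\omega$ for an admissible pair whose curve is a line $L$.

**Lemma 4** *An elementary function has the form (2). It has at least one pole, and all its poles lie on $L$. Each $P_\ell$ is a polynomial in the real linear form $h$ that defines the leaf through $0$. If there is only one pole $\ell$, then $\ell$ is positive on $X$ and the function is a real polynomial in $h/\ell$.*

*Proof* Write the points of $L\setminus\{[h]\}$ as $\ell_*-\zeta h$, where $\ell_*(0)=1$. The point passing through $x$ has coordinate $\zeta=\ell_*(x)/h(x)$. The form $\omega$ is regular at $\zeta=\infty$. Its primitive is thus a sum of terms $c_a\log(\zeta-\zeta_a)$ and polynomials in $1/(\zeta-\zeta_a)$, with $\sum c_a=0$.

Put $\ell_a=\ell_*-\zeta_ah$. By Definition 2, $\ell_a$ has no zero on $X$. Substituting $\zeta-\zeta_a=\ell_a/h$ gives (2). There is a pole because $\omega\ne0$. If it is the only one, its logarithmic coefficient vanishes, and Lemma 3 shows that it and its principal part are real. □

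For the main result we make two assumptions.

(A1) The vectors $u_1,\dots,u_{3m-2}\in\mathbb R^m$ are in general position.

(A2) The map $F:X\to\mathbb R^m$ is continuous, and each $\varphi_i=\langle u_i,F\rangle$ is quasilinear.

By Lemma 1, they hold for every continuous $Q$-quasilinear map when $Q$ has $3m-2$ normals in general position. Such normals exist whenever the normals of $Q$ cannot be covered by finitely many linear hyperplanes.

**Theorem 2** *Under (A1) and (A2), at least one of the following holds.*

(i) *$F=G\circ\varphi$, where $\varphi$ is continuous and quasilinear and $G:\varphi(X)\to\mathbb R^m$ is continuous.*

(ii) *$F(x)=F(0)+P(x/\ell(x))$ on $X$. Here $\ell$ is a positive affine function with $\ell(0)=1$, and $P$ is a real polynomial map of degree at most $m-1$. Each $\langle u_i,P\rangle$ is a polynomial in a single linear form.*

**Remark 1** The alternatives give the necessary form of $F$. A map of either form satisfies (A2) exactly when the resulting functions of one variable are monotone on the relevant intervals.

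*Proof (of the theorem)* Write $\mu_i=\mu_{\varphi_i}$. For a set $J$ of $m$ indices and $i\notin J$, write $u_i=\sum_{j\in J}c_ju_j$ and put

$$\delta_{i,J}=\mu_i-\sum_{j\in J}c_j\mu_j .$$

Theorem 1 applies to each of these measures.

*Case 1: Every $\delta_{i,J}$ vanishes.* We may assume that $F$ is nonconstant. Let $\mathcal L$ be the set of all leaves of all the $\varphi_i$. For each $J$, a member of $\mathcal L$ is a leaf of some $\varphi_j$ with $j\in J$. It therefore fails to be a leaf for at most $m-1$ indices.

Since $3(m-1)<3m-2$, any three members of $\mathcal L$ are leaves of one function. By Lemma 2, the members of $\mathcal L$ are disjoint, and among any three one separates the other two.

Fix $H^*\in\mathcal L$ and choose its positive side. Every other member has exactly one side that is comparable with this side under inclusion. Declare that side positive. All positive sides are now nested. This is immediate for two hyperplanes on opposite sides of $H^*$. For two on the same side, it holds because one of them separates the other from $H^*$.

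For fixed $i$, the sets $\{\varphi_i>t\}$ with $t$ thin are also nested. They are therefore all positive sides or all negative sides. Choose $\varepsilon_i=\pm1$ so that those of $\varepsilon_i\varphi_i$ are positive. No two of the functions $\varepsilon_i\varphi_i$ can then have increments of opposite signs between the same two points.

Hence $\varphi=\sum_i\varepsilon_i\varphi_i$ is monotone on each segment, and

$$|\varphi_i(x)-\varphi_i(y)|\le|\varphi(x)-\varphi(y)|\qquad(x,y\in X).$$

As the $u_i$ span $\mathbb R^m$, alternative (i) holds with a Lipschitz map $G$.

*Case 2: Some $\delta_{i,J}$ is nonzero.*

*Step 1: $F$ is constant on only finitely many hyperplanes.* Take the admissible pair of this nonzero measure. Suppose that $F$ is constant on $H\in\mathcal H$, and let $x\in H\cap X$. Each of $\nu(z_1(x))$ and $\nu(z_2(x))$ is a leaf of some $\varphi_j$, so both equal $H$ by Lemma 2(ii). Thus $H$ is a singular point of the curve. The set $\mathcal K$ of all such $H$ is therefore finite.

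By (A1) and Lemma 2(i), a hyperplane outside $\mathcal K$ is a leaf for at most $m-1$ indices. Since $3m-2-2(m-1)=m$, we obtain the following.

$(*)$ For any $H,H'\in\mathcal H\setminus\mathcal K$, there is a set $J$ of $m$ indices such that every $\mu_j$, $j\in J$, vanishes near $H$ and near $H'$.

*Step 2: Every nonconstant $\varphi_i$ is elementary.* Choose a leaf $H\notin\mathcal K$ of $\varphi_i$. By $(*)$, the measure $\mu_i$ agrees near $H$ with some $\delta_{i,J}$. After moving $H$ slightly, we may assume that it is a smooth point of the corresponding curve. Near $H$ we then have $\mu_i=\mu_\omega$ for an admissible pair $(\Gamma,\omega)$ with $\Gamma$ irreducible.

Let $H'\in(\Gamma\cap\mathcal H)\setminus\mathcal K$, and choose $J'$ for $H,H'$ by $(*)$. Near $H$ we have $\delta_{i,J'}=\mu_\omega$. The curve of $\delta_{i,J'}$ therefore contains $\Gamma$, and its form on that component is $\omega$. So the restriction of $\delta_{i,J'}$ to $\Gamma\cap\mathcal H$ is $\mu_\omega$.

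Near $H'$ we also have $\delta_{i,J'}=\mu_i$. Since $H'$ was arbitrary and the measures have no atoms,

$$\mu_i|_{\Gamma\cap\mathcal H}=\mu_\omega .$$

All members of $\Gamma\cap\mathcal H$ are thus leaves of $\varphi_i$. The hyperplanes of one arc already cover $X$. By Lemma 2(ii), there is no second arc and no further leaf. Hence $\Gamma$ is a line and $\mu_i=\mu_\omega$.

*Step 3: There is only one pole.* By Lemma 4 and linearity, every $\langle u,F\rangle$ has the form (2), with principal parts linear in $u$. A pole of one $\varphi_i$ is therefore a pole of all but at most $m-1$ of them.

If two distinct poles occurred, at least $m$ functions would have both. These functions would have the same line, and hence the same leaves. Then $F$ would be constant on infinitely many hyperplanes, contrary to Step 1. So there is a single pole $\ell$, and Lemma 4 gives

$$F(x)=F(0)+P(x/\ell(x)),\qquad \langle u_i,P(\xi)\rangle=P_i(h_i(\xi)),$$

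with real polynomials $P_i$ and nonzero linear forms $h_i$.

*Step 4: The degree is at most $m-1$.* Fix $i$. By Step 1, at most $m-1$ of the $h_j$ are proportional to $h_i$. Choose $J$ among the remaining indices, so that

$$P_i(h_i(\xi))=\sum_{j\in J}c_jP_j(h_j(\xi)).$$

For $j\in J$ choose $v_j$ with $h_j(v_j)=0\ne h_i(v_j)$. Differentiating once in each of these $m$ directions gives $P_i^{(m)}=0$. This proves (ii). □

We now drop general position. The leaf hypothesis below holds, for example, for differentiable functions whose gradients are pairwise independent throughout $X$. The count is analogous to Heller's bound for unimodular systems [6].

**Theorem 3** *Let $\varphi_1,\dots,\varphi_N$ be continuous quasilinear functions on $X$, no two with a common leaf. Suppose that they span a space of dimension $m$ modulo constants, and that none is a polynomial in a scalar linear-fractional function. Then*

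$$N\le\frac{m(m+1)}2 .$$

*If $m\ge3$ and equality holds, then there are positive affine functions $\ell_0,\dots,\ell_m$ such that the $\varphi_i$ are the functions $\log(\ell_a/\ell_b)$, $a<b$, up to nonzero factors and additive constants.*

*Proof* We use induction on the dimension. In dimensions $0$ and $1$ the bound holds because the functions are nonconstant and proportional functions have the same leaves. Let $m\ge2$. All relations below are modulo constants.

*Step 1: Some function, say $\varphi_1$, is not elementary.* If it occurs in no relation, deleting it gives $N\le1+\binom m2$.

Otherwise, by Corollary 1, its leaves form an arc of an irreducible curve of degree $k\ge2$. The other arcs of this curve belong to $\varphi_2,\dots,\varphi_k$, say. By the same corollary, a relation involving one of these $k$ functions involves all of them. Hence $\varphi_2,\dots,\varphi_k$ are independent modulo the span of $\varphi_{k+1},\dots,\varphi_N$. That span has dimension at most $m-k+1$, so

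$$N\le k+\binom{m-k+2}2\le2+\binom m2 .$$

In both situations the bound holds, and it is strict for $m\ge3$.

*Step 2: All functions are elementary.* Each has at least two poles by Lemma 4. Their lines are distinct, so two functions share at most one pole.

Fix a pole $\ell$. The functions having this pole are independent, because each has another pole that none of the others has. There are thus at most $m$ of them. The remaining functions have zero principal part at $\ell$, and so lie in a proper subspace. Hence $N\le m+\binom m2$.

*Step 3: Equality.* Consider a family of elementary functions attaining the bound, with $m\ge2$. By Step 2, every pole $\ell$ belongs to exactly $m$ functions. Deleting these leaves a family attaining the bound in dimension $m-1$.

Any other pole remains a pole of this smaller family, where it belongs to exactly $m-1$ functions. It therefore shares a function with $\ell$. So any two poles share a function, and this is also trivially true in dimension $1$.

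No function has three poles $\ell,\ell',\ell''$, since $\ell'$ and $\ell''$ would share a second function in the smaller family. The functions thus correspond to the pairs among $m+1$ poles $\ell_0,\dots,\ell_m$. Each pole is the only common pole of two real functions, so it is real, and hence positive on $X$.

Deleting all but three poles in turn leaves three functions spanning a plane. All three occur in their relation, because any two have different sets of poles. The two principal parts at each of the three poles are therefore proportional. Their polynomial terms depend on nonproportional linear forms, so those terms vanish. Only the logarithms remain. □

## 4 Examples and applications

**Example 1 (Sharpness)** To see that $3m-3$ directions do not suffice in Theorem 2, take

$$F(x)=(\log x_1,\ \log x_2,\ 0,\dots,0)$$

on the positive quadrant. The function $\langle u,F\rangle$ is quasilinear whenever $u=(a_1,\dots,a_m)$ lies in one of the hyperplanes $a_1=0$, $a_2=0$, $a_1+a_2=0$.

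Choose $m-1$ vectors in each hyperplane, one at a time. Take each outside the other two hyperplanes and outside every span of at most $m-1$ earlier vectors. This is possible because at most $m-2$ earlier vectors lie in the current hyperplane. We obtain $3m-3$ vectors in general position. They are the facet directions of the polytope

$$Q=\{y:|\langle u_i,y\rangle|\le\|u_i\|\text{ for all }i\}.$$

The map $F$ is $Q$-quasilinear. It is injective and not rational, so it satisfies neither alternative.

For the degree, take $F(x)=(x_1^{m-1},x_1^{m-2}x_2,\dots,x_2^{m-1})$ on the same quadrant. The functions $(x_1+\tau x_2)^{m-1}$, $\tau>0$, are quasilinear. Their coefficient vectors are in general position by the Vandermonde determinant. This map is injective, and by Lemma 3 it has no representation (ii) of lower degree.

Finally, the functions $\log(x_a/x_b)$, $0\le a<b\le m$, with $x_0=1$, attain the bound of Theorem 3 on the positive orthant of $\mathbb R^m$.

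**Example 2 (Market shares)** In the electricity model of [16], the constrained quantities are production shares, which are quasilinear and sum to one. By Corollary 1, any $d$ nonconstant continuous quasilinear shares with sum one and no common leaves are Abelian integrals on a curve of degree $d$. They are therefore automatically differentiable.

They need not be ratios. Let $g$ be a polynomial of degree $d\ge3$ with simple positive roots summing to one. On a small disc about $0\in\mathbb R^2$, the equation $g(t)=x_1+x_2t$ has simple positive roots $t_1(x)<\dots<t_d(x)$, again with sum one. The level sets of each $t_j$ are chords of the disc, so $t_j$ is monotone on segments.

**Example 3 (Semidefinite and tensor constraints)** Let $\mathcal P_k$ be the space of real forms of degree $k\ge1$ in $v\in\mathbb R^r$, $r\ge2$. Let $Q$ be the unit ball of the spectral norm $\max_{|v|=1}|y(v)|$. For a unit vector $v$, evaluation at $v$ is the unique normal direction at $y=\langle v,\cdot\rangle^k$.

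Consequently, $F:X\to\mathcal P_k$ is $Q$-quasilinear exactly when $x\mapsto F(x)(v)$ is quasilinear for every $v$. For $k=2$, the same condition describes quasilinearity for the positive semidefinite cone, as one sees at the boundary points $I-vv^T$.

**Corollary 2** *Let $F:X\to\mathcal P_k$ be continuous and $Q$-quasilinear, and suppose that it is not of type (i). Then*

$$F(x)(v)=F(0)(v)+\sum_{1\le j\le k/e}c_j(v)\,h\big(x/\ell(x),v\big)^j. \tag{4}$$

*Here $\ell$ is a positive affine function, $h(\xi,v)$ is linear in $\xi$ and a form of degree $e\ge1$ in $v$, and $c_j$ is a form of degree $k-je$. If $k\le2$, then $F$ is linear-fractional.*

*Proof* A product of nonzero forms is nonzero, so finitely many hyperplanes cannot cover the evaluation functionals. Each nonzero evaluation can therefore be completed to a family satisfying (A1). Theorem 2 and Lemma 3 give

$$F(x)(v)=F(0)(v)+f(x/\ell(x),v),$$

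where $f$ is a polynomial and, for each $v$, $f(\cdot,v)$ is a polynomial in one linear form.

Choose $\xi_0$ with $\nabla_\xi f(\xi_0,\cdot)\not\equiv0$. Divide the components of this gradient by their greatest common divisor, and use the quotients as the coefficients of $h(\cdot,v)$. The part of $f$ of degree $j$ in $\xi$ is then $c_j(v)h^j$ with $c_j$ rational. By Gauss's lemma, $c_j$ is a polynomial. If $e=0$, then $F$ is of type (i). Hence $e\ge1$, and (4) follows.

For $k\le2$, a nonlinear term can occur only if $k=2$, $e=1$ and $c_2$ is a nonzero constant. If $c_1(v)=0$, the function $c_2h(x,v)^2/\ell(x)^2$ must be quasilinear near $0$, which forces $h(\cdot,v)=0$. Since $c_1$ is linear, the map $v\mapsto h(\cdot,v)$ has rank at most one. This contradicts the coprimality of the coefficients of $h$. □

The restriction $k\le2$ is necessary. For $k\ge3$, the map $F(x)(v)=v_1^{k-3}\langle x,v\rangle^3$ on $\mathbb R^r$ is $Q$-quasilinear and injective, but it is not linear-fractional.

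## 5 Conclusion

A box allows an unrelated quasilinear function in each coordinate. Once a target in $\mathbb R^m$ has $3m-2$ normals in general position, a continuous $Q$-quasilinear operator on an open convex set must factor through one quasilinear function or be a polynomial of degree at most $m-1$ in a linear-fractional map. With one normal direction fewer, independent logarithms can survive. For the semidefinite cone, only the one-variable and linear-fractional operators remain, while symmetric tensors of order at least three admit cubic ones.
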